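\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}
\usepackage{parskip}

\newcommand{\LD}{\mathrm{LD}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\HD}{\mathrm{HD}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\bf Non-empty level sets of the lens depth: a sharp centerpoint theorem in two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We look for the largest level at which the level set of the lens depth is non-empty for every distribution. We prove that it is $2/5$ on the Euclidean plane, on every Hadamard surface, and on every locally finite two-dimensional CAT(0) Euclidean complex with finitely many shapes, such as the space of unrooted phylogenetic trees with five leaves. The constant is the same for the spherical depth. In particular, given $n$ points in the plane, some point lies in at least $n^2/5-1/2$ of the closed discs having two of them as a diameter, and this is optimal up to $O(n)$. The previous bounds were $n^2/6$ and $n^2/4$. For planar distributions with a positive density, the Tukey median has depth at least $2/5$. In $\R^d$ with $d\geq3$ we show that the constant for the lens depth is smaller than $2/5$ and lies between $1/3$ and $3/8+3/d$, but we do not find its exact value.
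\end{abstract}

\section{Introduction}

A depth function ranks the points of a space by how central they are for a distribution, and its level sets serve as central regions. The classical examples in $\R^d$ are the halfspace depth \cite{tukey} and the simplicial depth \cite{liu}. The spherical depth \cite{elmore}, the lens depth \cite{liumod} and the $\beta$-skeleton depths \cite{yang} are built from pairs of observations, and are much cheaper to evaluate in high dimension. The lens depth only involves comparisons of distances, so it is available in any metric space, see \cite{kvl,cfgm,gnf}.

Cholaquidis, Fraiman and Moreno \cite{cfm} studied the estimation of the level sets of the lens depth in metric spaces, and used these sets to detect outliers and to compare the dispersion of samples of phylogenetic trees. Their theorem on boundaries assumes that the level set is non-empty. Since the level is chosen by the statistician and the distribution is unknown, one would like to know which levels can always be used. On the real line every level up to $1/2$ can, because of the median.

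For the classical depths this question is answered by centerpoint theorems. Every distribution on $\R^d$ has a point of halfspace depth at least $1/(d+1)$, see \cite{rado}. In the plane there is always a point of simplicial depth at least $2/9$, see \cite{bf}, and this is optimal \cite{bmn}. Ashok, Rajgopal and Govindarajan \cite{arg} considered the analogous problem for the discs whose diameters join two of $n$ points in the plane, that is, for the spherical depth. They showed that the number of discs which can always be pierced by one point is between $n^2/6$ and $n^2/4$. We know of no improvement of these bounds, and of no earlier study of the optimal constant for the lens depth. Even for a centrally symmetric distribution, the lens depth need not be largest at the centre \cite{gnf}.

To be precise, let $(M,d)$ be a separable metric space. For $y,z\in M$ put
\begin{align*}
A(y,z)&=\{x:\max\{d(x,y),d(x,z)\}\leq d(y,z)\},\\
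S(y,z)&=\{x:d(x,y)^2+d(x,z)^2\leq d(y,z)^2\}.
\end{align*}
The first set is the lens of $y$ and $z$. The second is contained in it, and in $\R^d$ it is the closed ball with diameter $[y,z]$. If $X_1,X_2$ are independent with distribution $P$, the lens depth and the spherical depth of $x$ are
$$\LD(x;P)=\mathbb{P}(x\in A(X_1,X_2)),\qquad \SD(x;P)=\mathbb{P}(x\in S(X_1,X_2)).$$
The empirical depth $\widehat{\LD}_n(x)$ of a sample $X_1,\dots,X_n$ is the fraction of the pairs $i<j$ with $x\in A(X_i,X_j)$. Our object of study is the \textit{centerpoint constant}
$$\lambda^*(M)=\inf_P\,\sup_{x\in M}\LD(x;P),$$
where $P$ ranges over all Borel probability measures on $M$.

The main result is that $\lambda^*(M)=2/5$ for the plane, for Hadamard surfaces and for two-dimensional CAT(0) polygonal complexes, as defined in Section \ref{prelim}. We prove the lower bound for $\SD$ and the upper bound for $\LD$. Hence the constant is also $2/5$ for every depth defined by sets lying between $S(y,z)$ and $A(y,z)$. This covers the planar $\beta$-skeleton depths with $1\leq\beta\leq2$ and, on these spaces, the depth of \cite{fgm} based on balls centred at geodesic midpoints. It also closes the planar gap of \cite{arg}: the answer is $n^2/5+O(n)$. In dimension three and higher we obtain only bounds.

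The lower bound comes from a fixed point argument. Topological proofs of selection theorems go back to Gromov \cite{gromov}, see also \cite{karasev}. Ours uses the quadratic form of Motzkin and Straus \cite{ms}, the replicator flow that increases it (see \cite{bomze}), and a theorem of extremal graph theory \cite{cgtt}, from which the number $2/5$ arises. The upper bounds use points with rapidly increasing coordinates, an idea taken from \cite{bmn}.

Section \ref{prelim} collects notation and known results. The existence of deep points is stated in Section \ref{exist}, and the optimality of the constant in Section \ref{optimal}. Section \ref{median} relates the planar result to the Tukey median. Section \ref{levels} gives the consequences for level sets, including the two spaces used in the data analysis of \cite{cfm}. The proofs are deferred to the Appendix.

\section{Preliminaries}\label{prelim}

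We write $B(x,r)$ for the closed ball and $|\cdot|$ for the Euclidean norm. A metric space is \textit{proper} if its closed balls are compact.

A \textit{Hadamard surface} is a complete, simply connected Riemannian surface of non-positive curvature. By a \textit{polygonal complex} we mean a connected, locally finite Euclidean polyhedral complex of dimension at most two, with finitely many isometry types of cells, endowed with its intrinsic metric. Both kinds of spaces are proper.

Let $M$ be a proper CAT(0) space. For $y,z\neq x$, let $\angle_x(y,z)$ be the Alexandrov angle between the geodesics from $x$ to $y$ and to $z$. We need four standard facts, see \cite[Chapters II.1 and II.3]{bh} for the first three and \cite{sturm} for the last.

\begin{itemize}
\item[$c_1)$] If $\angle_x(y,z)\geq\pi/2$, then $x\in S(y,z)$.
\item[$c_2)$] The map $x\mapsto\angle_x(y,z)$ is upper semicontinuous on $M\setminus\{y,z\}$.
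\item[$c_3)$] If $\angle_x(y,z)<\pi/2$, then all points other than $x$ on the geodesic from $x$ to $y$ that are close enough to $x$ are strictly closer to $z$ than $x$ is.
\item[$c_4)$] Given $y_1,\dots,y_n\in M$ and a probability vector $\nu$, the function $x\mapsto\sum_i\nu_id(x,y_i)^2$ has a unique minimizer $b(\nu)$, which depends continuously on $\nu$.
\end{itemize}

A simple graph is \textit{$2K_2$-free} if no four vertices induce exactly two disjoint edges. The following result is proved in \cite{cgtt}.

\begin{theorem}[Chung, Gy\'arf\'as, Tuza, Trotter, (1990)]\label{thcgtt}
A finite $2K_2$-free graph with maximum degree $D$ has at most $5D^2/4$ edges.
\end{theorem}

The next lemma lets us pass between finite sets and general distributions.

\begin{lemma}\label{usc}
Let $M$ be proper, and let $\mathrm{D}$ be either $\LD$ or $\SD$. Then $\mathrm{D}(\cdot\,;P)$ attains its maximum for every $P$. If $P_k\to P$ weakly, then
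$$\limsup_{k\to\infty}\,\max_x\mathrm{D}(x;P_k)\leq\max_x\mathrm{D}(x;P).$$
\end{lemma}

\section{Existence of deep points}\label{exist}

We start with a simple bound that needs no geometry. It rests on the fact, which is also the basis of \cite{kvl}, that a vertex opposite to a longest side of a triangle lies in the lens of that side.

\begin{proposition}\label{third}
For every non-empty separable metric space, $\lambda^*(M)\geq1/3$. Equality holds if $M$ is a compact connected homogeneous Riemannian manifold of positive dimension.
\end{proposition}

The geometric assumption behind the constant $2/5$ concerns only four directions at a time.

\begin{definition}\label{quad}
A CAT(0) space satisfies the \textit{quadrilateral condition} if the following holds for all $x$ and all $y_1,y_2,y_3,y_4\neq x$. Whenever the four angles
$$\angle_x(y_1,y_2),\quad\angle_x(y_2,y_3),\quad\angle_x(y_3,y_4),\quad\angle_x(y_4,y_1)$$
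are smaller than $\pi/2$, so is at least one of $\angle_x(y_1,y_3)$ and $\angle_x(y_2,y_4)$.
\end{definition}

\begin{lemma}\label{examples}
Hadamard surfaces and CAT(0) polygonal complexes satisfy the quadrilateral condition.
\end{lemma}

Given points $y_1,\dots,y_n$ and $x$ of a CAT(0) space, let $Q_x$ be the symmetric $n\times n$ matrix with entries
\begin{equation}\label{defQ}
(Q_x)_{ij}=\begin{cases}1&\text{if $y_i\neq x$, $y_j\neq x$ and $\angle_x(y_i,y_j)<\pi/2$,}\\0&\text{otherwise.}\end{cases}
\end{equation}
Let $\Delta$ be the simplex of probability vectors in $\R^n$. The quadrilateral condition enters only through the following lemma.

\begin{lemma}\label{gap}
Assume the quadrilateral condition. Let $\mu\in\Delta$ and $q\in\R$ be such that $(Q_x\mu)_i=q$ for all $i$ with $\mu_i>0$. Then $q\leq3/5$ or $q=1$.
\end{lemma}

\begin{theorem}[Centerpoint theorem]\label{main}
Let $M$ be a proper CAT(0) space that satisfies the quadrilateral condition. For every Borel probability measure $P$ on $M$ there is a point $x\in M$ with
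$$\LD(x;P)\geq\SD(x;P)\geq\frac25.$$
\end{theorem}

\section{Optimality of the constant}\label{optimal}

All our upper bounds come from one construction. A \textit{scheme} in $\R^d$ assigns to each index $j\in\{1,\dots,n\}$ an axis $k(j)\in\{1,\dots,d\}$ and a sign $s(j)=\pm1$. It also matches each negative index with a larger positive index on the same axis, no index being used twice. For a positive index $j$, let $\pi(j)$ be its partner, with $\pi(j)=0$ if it has none.

Put $r_1=144d$ and $r_{j+1}=r_j^5$. With $e_1,\dots,e_d$ the standard basis, the points of the scheme are
\begin{equation}\label{points}
y_j=s(j)\,r_j^2\,e_{k(j)}+r_j\sum_{k\neq k(j)}e_k,\qquad j=1,\dots,n.
\end{equation}
For $0\leq\ell\leq n$ and a positive index $j>\ell$, let $t_j=\max\{\pi(j),\ell\}$, and let $m_j$ be the number of negative indices $i$ on the axis $k(j)$ with $t_j<i<j$. Define
$$F(\ell)=\sum_{j>\ell,\ s(j)=1}(t_j+m_j).$$

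\begin{lemma}\label{count}
No point of $\R^d$ lies in more than $n+\max_\ell F(\ell)$ of the lenses $A(y_i,y_j)$, $i<j$.
\end{lemma}

We call a point of $M$ \textit{$k$-regular} if it has a neighbourhood isometric to an open subset of a $k$-dimensional Riemannian manifold.

\begin{theorem}\label{upper}
Let $M$ be a proper metric space with a $k$-regular point, where $k\geq2$.
\begin{itemize}
\item[a)] For every $n$ there are $n$ distinct points of $M$ such that no point of $M$ lies in more than $n^2/5+2n$ of their $\binom n2$ lenses.
\item[b)] Let $\lambda_2=2/5$, and $\lambda_k=\min\{159/400,\ 3/8+3/k\}$ for $k\geq3$. For every $\lambda>\lambda_k$ there is a distribution $P$, with a smooth density supported near the regular point, such that $\max_x\LD(x;P)<\lambda$. In particular $\lambda^*(M)\leq\lambda_k$.
\end{itemize}
\end{theorem}

Combining the two sections gives the exact constant in dimension two.

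\begin{corollary}\label{exact}
\begin{itemize}
\item[a)] If $M$ is a Hadamard surface or a two-dimensional CAT(0) polygonal complex, then $\lambda^*(M)=2/5$. The same holds with $\SD$ in place of $\LD$.
\item[b)] Let $w(n)$ be the largest integer such that, for any $n$ distinct points in the plane, some point lies in $w(n)$ of the $\binom n2$ closed discs having two of them as a diameter. Then
$$\frac{n^2}5-\frac12\leq w(n)\leq\frac{n^2}5+2n.$$
The same bounds hold for lenses.
\item[c)] For $d\geq3$ we have $1/3\leq\lambda^*(\R^d)\leq\lambda_d<2/5$. For an infinite-dimensional separable Hilbert space $H$ we have $1/3\leq\lambda^*(H)\leq3/8$.
\end{itemize}
\end{corollary}

\section{The Tukey median in the plane}\label{median}

Theorem \ref{main} does not say where the deep point is. In the Euclidean plane there is a second, elementary proof which does. Let $\HD(x;P)$ be the infimum of the probabilities of the closed half-planes that contain $x$. A Tukey median is a maximizer of $\HD(\cdot\,;P)$, and the maximum belongs to $[1/3,1/2]$ when $P$ has a density. Boros and F\"uredi \cite{bf} used a point of this kind for the simplicial depth. Put
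$$\psi(h)=2h^2+2(1-2h)^2=\frac25+10\Big(h-\frac25\Big)^2.$$

\begin{theorem}\label{tukey}
\begin{itemize}
\item[a)] Let $P$ have a positive density on $\R^2$, let $x$ be a Tukey median of $P$, and let $h=\HD(x;P)$. Then
$$\LD(x;P)\geq\SD(x;P)\geq\max\{h,\psi(h)\}\geq\frac25.$$
\item[b)] For every $h\in[1/3,2/5]$ there are distributions $P_n$ with positive densities on $\R^2$ such that $\max_x\HD(x;P_n)\to h$ and $\max_x\LD(x;P_n)\to\psi(h)$.
\end{itemize}
\end{theorem}

Thus the distributions that are worst for the halfspace depth, with $h=1/3$, are not the worst for the lens depth: they have a point of lens depth at least $4/9$.

\section{Level sets in the spaces of two data sets}\label{levels}

In terms of level sets, the previous results say the following.

\begin{corollary}\label{sets}
Let $M$ be a Hadamard surface or a two-dimensional CAT(0) polygonal complex.
\begin{itemize}
\item[a)] If $\lambda\leq2/5$, then $\{\LD\geq\lambda\}$ is non-empty for every distribution, and $\{\widehat{\LD}_n\geq\lambda\}$ is non-empty for every sample of size $n\geq2$.
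\item[b)] If $\lambda>2/5$, there is a distribution with a smooth density for which $\{\LD\geq\lambda\}$ is empty and, for an iid sample, almost surely $\{\widehat{\LD}_n\geq\lambda\}$ is empty for all large $n$.
\end{itemize}
\end{corollary}

So on these spaces the non-emptiness assumption of \cite[Theorem 7]{cfm} holds automatically exactly when $\lambda\leq2/5$.

\subsection{Orthonormal frames}

The vectorcardiogram data of \cite{cfm} lie in the Stiefel manifold of orthonormal $2$-frames in $\R^3$. With an invariant Riemannian metric this manifold is compact, connected and homogeneous. By Proposition \ref{third}, its centerpoint constant is exactly $1/3$.

\subsection{Phylogenetic trees}

The influenza data of \cite{cfm} are trees with five leaves. The space of unrooted five-leaf trees of \cite{bhv}, in which only the interior edges are measured, consists of $15$ Euclidean quadrants and is CAT(0). Cutting the quadrants into unit squares makes it a two-dimensional polygonal complex. Its centerpoint constant is therefore exactly $2/5$. With $N\geq6$ leaves, the interior points of the orthants are $(N-3)$-regular, and the constant lies between $1/3$ and $\lambda_{N-3}$.

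We have not determined $\lambda^*(\R^d)$ for $d\geq3$, nor $\lambda^*(H)$. It is natural to ask whether $\lambda^*(H)=3/8$.

\section*{Appendix}

\textit{Proof of Lemma \ref{usc}}

Let $P_k\to P$ weakly, and let $x_k$ satisfy $\mathrm{D}(x_k;P_k)\to c>0$. By tightness there is a ball $B(o,R)$ with $P_k(B(o,R))>1-c/4$ for all $k$. The lens of two points of this ball is contained in $B(o,3R)$, so outside $B(o,3R)$ the depth is less than $c/2$. Hence $(x_k)$ is bounded, and along a subsequence $x_k\to x$.

The sets $\{(x,y,z):x\in A(y,z)\}$ and $\{(x,y,z):x\in S(y,z)\}$ are closed in $M^3$, and $\delta_{x_k}\times P_k\times P_k\to\delta_x\times P\times P$ weakly. The portmanteau theorem gives $\mathrm{D}(x;P)\geq c$. Taking $P_k=P$ shows that the maximum is attained. The general case, applied along subsequences, gives the inequality.
\QEDB

\textit{Proof of Proposition \ref{third}}

Let $X_1,X_2,X_3$ be iid with distribution $P$. At least one of them lies in the lens of the other two. By symmetry, $\mathbb{E}\,\LD(X_3;P)\geq1/3$.

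Now let $P$ be the normalized volume of a compact connected homogeneous manifold. Distance spheres have volume zero, so the three distances are almost surely distinct, and exactly one of the points lies in the lens of the other two. Hence $\mathbb{E}\,\LD(X_3;P)=1/3$. Since $\LD(\cdot\,;P)$ is invariant under isometries, it is constant and equal to $1/3$.
\QEDB

\textit{Proof of Lemma \ref{examples}}

In both cases the directions at $x$ form a metric graph in which every embedded circle has length at least $2\pi$, and the angle is the distance in this graph, truncated at $\pi$. For a surface the graph is a circle of length $2\pi$. For a complex it is the link of $x$, and the assertion is the link condition, see \cite[Chapters I.7 and II.5]{bh}.

Let $v_1,\dots,v_4$ be the directions of $y_1,\dots,y_4$. Join cyclically consecutive directions by shortest paths. Each path has length less than $\pi/2$, so their union is connected and has length less than $2\pi$. It contains no embedded circle, and is therefore a tree. The distances $\rho_{ij}$ between $v_i$ and $v_j$ in this tree satisfy the four-point inequality
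$$\rho_{13}+\rho_{24}\leq\max\{\rho_{12}+\rho_{34},\ \rho_{23}+\rho_{41}\}<\pi.$$
One of $\rho_{13}$ and $\rho_{24}$ is less than $\pi/2$, and $\angle_x(y_i,y_j)\leq\rho_{ij}$.
\QEDB

\textit{Proof of Lemma \ref{gap}}

Assume that $0<q<1$, and let $V=\{i:\mu_i>0\}$. Since $q>0$, we have $y_i\neq x$, and so $(Q_x)_{ii}=1$, for all $i\in V$. Let $G$ be the simple graph on $V$ in which $i$ and $j$ are adjacent when $(Q_x)_{ij}=0$. The quadrilateral condition says that $G$ is $2K_2$-free. The neighbours of each vertex have total weight $1-q$.

These equations, together with $\sum_{i\in V}\mu_i=1$, form a linear system in $(\mu,q)$ with integer coefficients. Its rational solutions are dense among its real solutions, so it suffices to treat the case in which $\mu$ and $q$ are rational.

Choose $N$ so that all the $N\mu_i$ are integers. Replace each vertex $i$ by $N\mu_i$ pairwise non-adjacent copies, and join copies of adjacent vertices. The new graph is still $2K_2$-free, because two vertices of an induced $2K_2$ never have the same neighbours. It has $N$ vertices, all of degree $D=(1-q)N>0$. By Theorem \ref{thcgtt}, $ND/2\leq5D^2/4$, that is, $1-q\geq2/5$.
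\QEDB

\textit{Proof of Theorem \ref{main}}

Finitely supported measures are weakly dense, so by Lemma \ref{usc} we may assume that $P=\sum_{i=1}^np_i\delta_{y_i}$ with $p\in\Delta$. If $(Q_x)_{ij}=0$, then $x\in S(y_i,y_j)$. This is $c_1)$ when $x\notin\{y_i,y_j\}$, and is obvious otherwise. Hence
$$\SD(x;P)\geq1-p^{T}Q_x\,p.$$
We suppose that $p^TQ_x\,p>3/5$ for all $x\in M$, and derive a contradiction.

For $\nu\in\Delta$ write $Q(\nu)=Q_{b(\nu)}$, with $b(\nu)$ as in $c_4)$. Let $\mathcal{Q}$ be the finite set of matrices obtained in this way, ordered entrywise. For $Q\in\mathcal{Q}$ put $q_Q(\mu)=\mu^TQ\mu$. Then
$$\alpha:=\min_{Q\in\mathcal{Q}}q_Q(p)>3/5.$$
Also put $c=1/(2n)$.

\textit{Step 1: a flow for each matrix.} For $Q\in\mathcal{Q}$, let $\Phi_Q^t$ be the flow of
$$\dot\mu_i=\mu_i\big((Q\mu)_i-q_Q(\mu)\big),\qquad i=1,\dots,n.$$
It leaves $\Delta$ invariant and is continuous in $(t,\mu)$. Along it,
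$$\frac{d}{dt}\,q_Q(\mu)=2\sum_i\mu_i\big((Q\mu)_i-q_Q(\mu)\big)^2\geq0.$$
By Lemma \ref{gap}, the right-hand side does not vanish on the compact set $\{\mu\in\Delta:\alpha\leq q_Q(\mu)\leq1-c^2\}$. So it is bounded below there by a positive constant. As $\mathcal{Q}$ is finite, there is a time $\tau>0$ such that, for all $Q\in\mathcal{Q}$ and $\mu\in\Delta$,
\begin{equation}\label{flow}
q_Q(\mu)\geq\alpha\quad\Longrightarrow\quad q_Q(\Phi^\tau_Q\mu)>1-c^2.
\end{equation}

\textit{Step 2: continuous weights.} For $Q\in\mathcal{Q}$ let
$$Z_Q=\{\nu\in\Delta:Q(\nu)=Q\},\qquad C_Q=\{\nu\in\Delta:Q(\nu)\not\geq Q\}.$$
By $c_2)$ and $c_4)$, an entry of $Q(\nu)$ that equals $1$ remains equal to $1$ in a neighbourhood of $\nu$. Hence $C_Q$ is closed. Define the continuous function
$$\theta_Q(\nu)=\big(\dist(\nu,C_Q)-\dist(\nu,Z_Q)\big)_+,$$
using the Euclidean distance and the convention $\dist(\nu,\emptyset)=2$. Call $Q$ \textit{active} at $\nu$ if $\theta_Q(\nu)>0$. We claim that the matrices active at $\nu$ form a chain whose largest element is $Q(\nu)$.

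The matrix $Q(\nu)$ is active, because $\nu\in Z_{Q(\nu)}$ and $\nu$ is not in the closed set $C_{Q(\nu)}$. If $Q$ is active, then $\nu\notin C_Q$, so $Q\leq Q(\nu)$. Finally, let $Q$ and $Q'$ be active, with $\dist(\nu,Z_{Q'})\leq\dist(\nu,Z_Q)$. Then $\dist(\nu,Z_{Q'})<\dist(\nu,C_Q)$. So some point of $Z_{Q'}$ is not in $C_Q$, which means that $Q'\geq Q$. This proves the claim.

\textit{Step 3: composing the flows.} List $\mathcal{Q}$ as $Q^1,\dots,Q^L$, in order of non-decreasing number of ones. Put
$$\tau_l(\nu)=\tau\,\frac{\theta_{Q^l}(\nu)}{\max_{Q\in\mathcal{Q}}\theta_Q(\nu)},\qquad
\mu(\nu)=\Phi_{Q^L}^{\tau_L(\nu)}\circ\dots\circ\Phi_{Q^1}^{\tau_1(\nu)}(p).$$
The map $\nu\mapsto\mu(\nu)$ is continuous.

Fix $\nu$. Only the flows of the active matrices move the point, and by Step 2 they are applied in increasing order. Follow the value of the quadratic form of the current matrix at the current point. It starts at a number that is at least $\alpha$. It does not decrease during a flow. It does not decrease when we pass to the next active matrix either, since $Q\leq Q'$ implies $q_Q\leq q_{Q'}$ on $\Delta$. At least one of the flows runs for the full time $\tau$, and the last one is that of $Q(\nu)$. By \eqref{flow},
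$$q_{Q(\nu)}(\mu(\nu))>1-c^2.$$
If $Q(\nu)_{ij}=0$, the left-hand side is at most $1-\mu_i(\nu)\mu_j(\nu)$. Therefore, for all $i$ and $j$, equal or not,
\begin{equation}\label{clique}
\mu_i(\nu)>c\ \text{ and }\ \mu_j(\nu)>c\quad\Longrightarrow\quad Q(\nu)_{ij}=1.
\end{equation}

\textit{Step 4: a fixed point.} Define $\phi:\Delta\to\Delta$ by
$$\phi_i(\nu)=\frac{(\mu_i(\nu)-c)_+}{\sum_j(\mu_j(\nu)-c)_+}.$$
The denominator is positive, since some coordinate of $\mu(\nu)$ is at least $1/n$. So $\phi$ is continuous, and by Brouwer's theorem it has a fixed point $\nu$.

Let $x=b(\nu)$. By \eqref{clique}, the points $y_i$ with $\nu_i>0$ are different from $x$, and all the angles between them at $x$ are less than $\pi/2$. By $c_3)$, a small step from $x$ towards one of them strictly decreases the distance to each of them. This contradicts the fact that $x$ minimizes $\sum_i\nu_id(\cdot,y_i)^2$.
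\QEDB

\textit{Proof of Lemma \ref{count}}

We have $|y_j|\leq\sqrt d\,r_j^2$ and $\sqrt{r_{j+1}}=r_j^{5/2}\geq12\sqrt d\,r_j^2$. Fix $x\in\R^d$, and let $\ell$ be the number of indices $j$ with $\sqrt{r_j}<|x|$. Say that a pair $i<j$ is \textit{covered} if $x\in A(y_i,y_j)$.

If $i<j<\ell$, the lens is contained in $B(0,3\sqrt d\,r_j^2)$, while $|x|>\sqrt{r_{j+1}}$. So the pair is not covered. It follows that at most $\ell$ covered pairs have their larger index in $\{1,\dots,\ell\}$.

Now let $i<j$ be covered, with $j>\ell$, and write $k=k(j)$. Both $|x|$ and $|y_i|$ are at most $\sqrt{r_j}$. Expanding $|x-y_j|^2\leq|y_i-y_j|^2$ gives
$$2\langle x-y_i,y_j\rangle\geq|x|^2-|y_i|^2\geq-r_j.$$
The vector $y_j-s(j)r_j^2e_k$ has norm at most $\sqrt d\,r_j$, and $|x-y_i|\leq2\sqrt{r_j}$. Writing $x^{(k)}$ for the $k$-th coordinate, we obtain
\begin{equation}\label{side}
s(j)\big(x^{(k)}-y_i^{(k)}\big)\geq-\frac{r_j/2+2\sqrt d\,r_j^{3/2}}{r_j^2}\geq-3\sqrt{d/r_j}\geq-\frac14.
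\end{equation}
This has two consequences.

\begin{itemize}
\item[(i)] If $j$ is positive and $\ell<i<j$ is covered with $j$, then $i$ is a negative index on the axis $k$. Indeed, otherwise $y_i^{(k)}\geq r_i>|x|+1/4$, against \eqref{side}.
\item[(ii)] If $j$ is positive and $\pi(j)>\ell$, then at most one index $i<\pi(j)$ is covered both with $j$ and with $\pi(j)$. Indeed, \eqref{side} then gives $|x^{(k)}-y_i^{(k)}|\leq1/4$, and the numbers $y_1^{(k)},\dots,y_n^{(k)}$ are distinct integers.
\end{itemize}

Let $j>\ell$ be positive. If $\pi(j)\leq\ell$, then by (i) at most $\ell+m_j=t_j+m_j$ covered pairs have larger index $j$.

If $\pi(j)>\ell$, we count together the covered pairs whose larger index is $j$ or $\pi(j)$. By (ii), at most $\pi(j)$ of them have their smaller index below $\pi(j)$. At most one has smaller index $\pi(j)$. By (i), at most $m_j$ have their smaller index above $\pi(j)$. The total is at most $t_j+m_j+1$.

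Every negative index larger than $\ell$ is the partner of a positive index larger than $\ell$, so all covered pairs have been counted. Their number is at most $\ell+F(\ell)+(n-\ell)$.
\QEDB

\textit{Proof of Theorem \ref{upper}}

We give three schemes and then transfer them to $M$.

\textit{A scheme in $\R^2$.} Let $n=2a+m$ with $0\leq m\leq2a$. Put the indices $1,\dots,2a$ on the first axis. The odd ones are negative, the even ones are positive, and $\pi(j)=j-1$. The last $m$ indices are positive and unmatched, on the second axis. All the $m_j$ vanish.

If $\ell\leq2a$, put $b=\lfloor\ell/2\rfloor$. The first axis contributes to $F(\ell)$ the sum of the odd numbers in $[\ell,2a]$, which is $a^2-b^2$. So
$$F(\ell)=a^2-b^2+m\ell\leq a^2-b^2+2mb+m\leq a^2+m^2+m.$$
If $\ell>2a$, then $F(\ell)=\ell(n-\ell)\leq2am\leq a^2+m^2$. By Lemma \ref{count}, no point lies in more than
\begin{equation}\label{planar}
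a^2+m^2+m+n
\end{equation}
lenses. For $n\geq4$, choose $m\geq0$ with $|m-n/5|\leq1$ and $n-m$ even. Then
$$a^2+m^2=\frac{n^2}5+\frac54\Big(m-\frac n5\Big)^2,$$
and \eqref{planar} is at most $n^2/5+2n$. For $n\leq3$ this bound is trivial.

\textit{A scheme in $\R^3$.} Let $n=20b$ with $b$ even. The indices in $(0,13b]\cup(14b,15b]$ go on the first axis, with signs and partners as above. Those in $(16b,20b]$ are positive and unmatched, on the second axis. On the third axis, the indices in $(13b,14b]$ are negative and those in $(15b,16b]$ are positive, with $\pi(j)=j-2b$.

For a positive index $j>\ell$ on the third axis, $t_j+m_j=\max\{\ell,14b\}$. Writing $\ell=tb$, we get $F(\ell)=b^2f(t)+O(b)$, uniformly in $\ell$, where
$$f(t)=\begin{cases}
(169-t^2)/4+29/4+14+4t,&0\leq t\leq13,\\
29/4+14+4t,&13\leq t\leq14,\\
(225-t^2)/4+5t,&14\leq t\leq15,\\
t(20-t),&15\leq t\leq20.
\end{cases}$$
The maximum of $f$ is $f(8)=159/2$. So no point lies in more than $\frac{159}{800}n^2+O(n)$ lenses.

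\textit{A scheme in $\R^{2m}$.} Let $n=4m$. For $b=1,\dots,m$, the indices $3b$ and $3m+b$ are positive, with $\pi(3b)=3b-1$ and $\pi(3m+b)=3b-2$. Each of the $2m$ pairs has its own axis, so all the $m_j$ vanish.

If $\ell\leq3m$, put $c=\lfloor\ell/3\rfloor$, so that $\ell\leq3c+2$. Then
$$F(\ell)\leq2\sum_{b=c+1}^m(3b-1)+c(3c+2)=3m^2+m+c\leq3m^2+2m.$$
If $\ell>3m$, then $F(\ell)=\ell(4m-\ell)\leq3m^2$. So no point lies in more than $3m^2+6m$ lenses.

\textit{Transfer to $M$.} Let $y_1,\dots,y_n\in\R^d$, with $d\leq k$, be such that no point of $\R^d$ lies in more than $N$ of their lenses. The same is true in $\R^k\supset\R^d$, because projecting onto $\R^d$ does not increase the distances to the $y_j$.

Identify $\R^k$ with the tangent space at a $k$-regular point $o$, and put $y_j^\epsilon=\exp_o(\epsilon y_j)$. As $\epsilon\to0$,
$$\epsilon^{-1}d\big(\exp_o(\epsilon\xi),\exp_o(\epsilon\eta)\big)\to|\xi-\eta|$$
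uniformly on bounded sets. For small $\epsilon$, every point of a lens $A(y_i^\epsilon,y_j^\epsilon)$ has the form $\exp_o(\epsilon\xi)$ with $|\xi|\leq3\max_j|y_j|$.

Suppose that, along a sequence $\epsilon\to0$, some point $\exp_o(\epsilon\xi_\epsilon)$ lies in $N+1$ of these lenses. Passing to a subsequence, we may assume that the $N+1$ pairs are always the same and that $\xi_\epsilon$ converges. The limit lies in $N+1$ of the Euclidean lenses, which is impossible. So the bound $N$ holds in $M$ for small $\epsilon$. With the planar scheme, this proves a).

If $P$ is uniform on $n$ distinct points, and $x$ lies in $N(x)$ of their lenses, then
\begin{equation}\label{unif}
2N(x)\leq n^2\,\LD(x;P)\leq2N(x)+1.
\end{equation}
As $n\to\infty$, the first two schemes therefore give maximal depths at most $2/5+o(1)$ and $159/400+o(1)$. The third, with $m=\lfloor k/2\rfloor\geq k/3$, gives at most $3/8+13/(16m)<3/8+3/k$. To finish the proof of b), spread each atom into a sufficiently concentrated smooth density and apply Lemma \ref{usc}.
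\QEDB

\textit{Proof of Corollary \ref{exact}}

Every point of a surface, and every interior point of a two-dimensional cell, is $2$-regular. So a) follows from Lemma \ref{examples} and Theorems \ref{main} and \ref{upper}, since $\SD\leq\LD$.

Inequality \eqref{unif} also holds for $\SD$ and the sets $S(y_i,y_j)$. Applying Theorem \ref{main} to the uniform distribution on the $n$ points gives the lower bound in b). The upper bound is Theorem \ref{upper} a).

Part c) follows from Proposition \ref{third} and Theorem \ref{upper} b). For $H$, embed $\R^d$ in $H$, project as in the last proof, and let $d\to\infty$.
\QEDB

\textit{Proof of Theorem \ref{tukey}}

a) Take the median as the origin. For a unit vector $u$, let
$$g(z,u)=P\{y:\langle y-z,u\rangle\leq0\}.$$
This function is continuous. Let $U$ be the compact set of unit vectors with $g(0,u)=h$.

We first show the known fact that $0$ lies in the convex hull of $U$, see for instance \cite{dg}. Given a unit vector $w$ and $t>0$, there is a unit vector $u_t$ with $g(tw,u_t)\leq h$. If $\langle w,u_t\rangle>0$, the positivity of the density would give $g(tw,u_t)>g(0,u_t)\geq h$. So $\langle w,u_t\rangle\leq0$. Letting $t\to0$, we find $u\in U$ with $\langle w,u\rangle\leq0$. Since $w$ is arbitrary, $0$ cannot be strictly separated from $U$.

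Let $\sigma$ be the law of $X/|X|$, where $X$ has distribution $P$. For measures $\mu,\nu$ on the unit circle put
$$\Gamma(\mu,\nu)=(\mu\times\nu)\{(u,v):\langle u,v\rangle\leq0\}.$$
Then $\SD(0;P)=\Gamma(\sigma,\sigma)$. Every closed half-circle has $\sigma$-measure at least $h$, so $\Gamma(\sigma,\sigma)\geq h$. If $h=1/2$ we are done, since $\psi(1/2)=1/2$.

Assume then that $\delta=1-2h>0$. In this case $U$ contains no antipodal pair. So there are $u_1,u_2,u_3\in U$ such that $0$ is interior to their convex hull. For $\{i,j,k\}=\{1,2,3\}$ let
$$E_i=\{v:\langle v,u_j\rangle>0,\ \langle v,u_k\rangle>0\}.$$
These three arcs are disjoint, and $\sigma(E_i)\geq1-2h=\delta$.

Take any $v_i\in E_i$, $i=1,2,3$. Every vector $w$ is a non-negative combination of two of the vectors $-u_1,-u_2,-u_3$, say of $-u_j$ and $-u_k$, and then $\langle w,v_i\rangle\leq0$. Thus
\begin{equation}\label{surround}
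\text{for every $w$ there is an $i$ with $\langle w,v_i\rangle\leq0$.}
\end{equation}
Applying this to $w=v_1,v_2,v_3$ shows that at least two of the three pairs $\{v_i,v_j\}$ have non-positive inner product.

Let $\kappa=\delta\sum_i\sigma(\cdot\mid E_i)$. Then $\kappa\leq\sigma$, and $\rho=\sigma-\kappa$ has mass $r=1-3\delta$. We have $\Gamma(\sigma,\rho)\geq hr$, by the bound on half-circles. Integrating \eqref{surround} over independent $v_i$ with laws $\sigma(\cdot\mid E_i)$ gives $\Gamma(\rho,\kappa)\geq\delta r$. Integrating the statement about pairs gives $\Gamma(\kappa,\kappa)\geq4\delta^2$. Therefore
$$\Gamma(\sigma,\sigma)=\Gamma(\sigma,\rho)+\Gamma(\rho,\kappa)+\Gamma(\kappa,\kappa)\geq(h+\delta)(1-3\delta)+4\delta^2=\psi(h).$$

b) Use the planar scheme with $a=\lceil hn\rceil$ and $m=n-2a\leq a$. By \eqref{planar} and \eqref{unif}, the uniform distribution on its points has maximal lens depth at most $\psi(h)+o(1)$.

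Let $R=r_{2a}+1$. The three closed half-planes
$$\{z^{(1)}\leq1\},\qquad\{z^{(2)}\leq Rz^{(1)}\},\qquad\{z^{(2)}\geq R\}$$
cover the plane. By \eqref{points}, they contain $a$, $a$ and $m$ of the points, respectively. Let $P_n$ be the convolution of the uniform distribution with a sufficiently concentrated Gaussian distribution, and let $h_n=\max_x\HD(x;P_n)$. By the portmanteau theorem and Lemma \ref{usc}, we can arrange that
$$h_n\leq h+o(1),\qquad\max_x\LD(x;P_n)\leq\psi(h)+o(1).$$
By a), $\psi(h_n)\leq\max_x\LD(x;P_n)$. Since $\psi$ is continuous, and strictly decreasing on $[0,2/5]$, both limits follow.
\QEDB

\textit{Proof of Corollary \ref{sets}}

Let $P_n$ be the empirical measure. Let $N(x)$ be the number of pairs $i<j$ with $x\in A(X_i,X_j)$, and let $k(x)$ be the number of observations equal to $x$. Then
$$n^2\,\LD(x;P_n)=2N(x)+k(x).$$

a) The statement about $\LD$ is Theorem \ref{main}. The same theorem, applied to $P_n$, gives a point $x$ with $2N(x)+k(x)\geq2n^2/5$. If $k(x)\leq2n/5$, this yields $2N(x)\geq\frac25n(n-1)$. If $k(x)>2n/5$, the same bound follows from $2N(x)\geq k(x)(n-1)$, which holds because $x\in A(x,y)$ for all $y$. In both cases $\widehat{\LD}_n(x)\geq2/5$.

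b) Take $P$ as in Theorem \ref{upper} b). Almost surely $P_n\to P$ weakly, and $\widehat{\LD}_n\leq\frac n{n-1}\LD(\cdot\,;P_n)$. By Lemma \ref{usc}, almost surely
$$\limsup_{n\to\infty}\,\max_x\widehat{\LD}_n(x)\leq\max_x\LD(x;P)<\lambda.$$
\QEDB

\end{document}
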